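# The LaSO* Mistake Bound Is Asymptotically Optimal among Deterministic Learners of Arbitrary Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

The LaSO* algorithm of Xu, Fern and Yoon learns a linear heuristic for beam search. Under a beam margin $(b',\delta_1,\delta_2)$ it makes at most $(R/\gamma)^2$ mistakes, provided that the beam width $b$ exceeds $b_0=(1+\delta_2/\delta_1)b'$. Here $R$ bounds feature differences and $\gamma=\delta_1(1-b_0/b)$. We ask how much can be gained when the heuristic is any function of a node's features and the learner is any deterministic online algorithm. We fix the margin and a width $b>b'\ge1$, leave the dimension unrestricted, and let $R$ grow. For $b>b_0$, the LaSO* bound is optimal, including its leading constant. For $b<b_0$, the optimal number of mistakes is $\exp(\Theta(\min\{D,R^2\}))$, where $D\ge R$ bounds the feature norms. For $b=b_0$ it is polynomial in $R$ and $D$. We then show that the exponential cost comes from ranking nodes by a heuristic at all. For every fixed margin, a deterministic learner that prunes by pairwise comparisons needs only polynomially many mistakes and polynomial time per step, even at width $b'+1$.

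## 1 Introduction

A planning problem usually has many good solutions, while a training example shows only one. A learner that tries to keep the demonstrated solution on a beam must therefore tolerate other nodes that look equally good or better. Xu *et al.* [2007] captured this with the *beam margin*: some linear heuristic prefers the target by $\delta_1$ to all but $b'$ competitors, and prefers none of those to the target by more than $\delta_2$. That heuristic succeeds at width $b'+1$. Their convergence theorem for LaSO*, however, requires a width above $b_0=(1+\delta_2/\delta_1)b'$, and its mistake bound diverges as the width approaches $b_0$. They point out that this condition is only known to be sufficient, and they list the induction of new features as future work.

Later work established hardness results for fitting linear ranking functions and further convergence results [Xu and Fern, 2007; Xu *et al.*, 2009]. It also gave general frameworks for training with inexact search [Huang *et al.*, 2012; Negrinho *et al.*, 2018]. Moran *et al.* [2023] characterized online learning with unrestricted lists. They also gave a list Perceptron for data whose target is ranked first, which corresponds to $\delta_2=0$. To our knowledge, none of this work determines whether the bound or the width $b_0$ can be improved. It is natural to expect that they can, since LaSO* combines a simple update with a very restricted class of heuristics.

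In this paper we remove both restrictions. The heuristic may be an arbitrary function of the features, such as a kernel machine, a tree ensemble or a neural network. The learner may use unlimited time and memory, but it must be deterministic. Our main result determines what such learners achieve for fixed $b>b'\ge1$ and fixed margins, as the feature scale grows and in the worst case over the dimension. Above $b_0$ they improve on the LaSO* bound by at most a factor $1+o(1)$. Below $b_0$ they need exponentially many mistakes, and we determine the order of the exponent.

Our second result identifies the cause. A heuristic fixes the relative order of two nodes regardless of the other candidates. If pruning may instead use learned comparisons within small groups, then for every fixed margin, polynomially many mistakes suffice at each width $b>b'$.

The lower bound follows a pattern from query learning: exhibit a set of examples that no permitted hypothesis satisfies, although every small subset is consistent with some target [Angluin, 1987; Hanneke *et al.*, 2021]. Our contribution is such a set, with large margin and exponentially large consistent subsets, that defeats *every total order*. The upper bounds use the established technique of running a Perceptron over a kernel space that contains a suitable function of the unknown linear score [Shalev-Shwartz *et al.*, 2011; Beygelzimer *et al.*, 2019]. Learning comparisons that need not be transitive goes back at least to Cohen *et al.* [1999].

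Section 2 gives the model and Section 3 states the main theorem. Sections 4 and 5 prove its lower and upper bounds. Section 6 treats pruning by comparisons.

## 2 Learning Arbitrary Heuristics

**Search steps.** A *step* is a finite set $C$ of candidate nodes, with feature vectors $F(n)\in\mathbb R^d$ and a target $n^*\in C$. The search keeps a beam $B$ of $\min\{b,|C|\}$ candidates, after which the target is revealed. A *mistake* occurs if $n^*\notin B$.

**Beam margin.** Fix integers $b>b'\ge1$ and reals $\delta_1>0$, $\delta_2\ge0$. The *gap* of a node $n\ne n^*$ under a vector $u$ is $u\cdot(F(n)-F(n^*))$. A step is *admissible for $u$* if every gap is at least $-\delta_2$ and at most $b'$ gaps are smaller than $\delta_1$.

For $R\le D\le\infty$, a sequence of steps is *legal* if

- all its steps are admissible for a single $u$ with $\|u\|\le1$, and
- every candidate satisfies $\|F(n)-F(n^*)\|\le R$ and $\|F(n)\|\le D$.

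The setting of Xu *et al.* [2007] is $D=\infty$. On a training set with their beam margin, each level of search is a step, because the beam is reset to the target after a mistake. Conversely, any step is a training problem whose search tree has depth one. Their normalization $\|u\|=1$ is met by adding a coordinate on which all features vanish. Thus upper bounds for steps apply to training sets of any depth, and lower bounds already apply at depth one.

**Heuristic learners.** Before each step, a *heuristic learner* chooses a total order on $\mathbb R^d$ as a deterministic function of the earlier steps and their targets. The beam consists of the $b$ candidates whose features come first, with identical feature vectors ordered arbitrarily. This covers every heuristic $H(F(n))$, where lower values are preferred and ties are broken by any fixed order on features. The learner may know $d$ and all the parameters above.

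Let $M(R,D)$ be the least number such that, in every dimension, some heuristic learner makes at most $M(R,D)$ mistakes on every legal sequence.

**The LaSO\* bound.** Throughout, write

$$p=\frac{b'}{b},\qquad \sigma=\delta_1+\delta_2,\qquad \gamma=(1-p)\delta_1-p\delta_2=\delta_1-p\sigma .$$

The average gap of any $b$ competitors in an admissible step is at least $\gamma$, and $\gamma$ has the sign of $b-b_0$. We will repeatedly use the classical Perceptron argument [Novikoff, 1962].

**Lemma 1.** *Let $U,g_1,\dots,g_T$ lie in a Hilbert space and let $w_t=\sum_{s<t}g_s$. If $\langle w_t,g_t\rangle\le0$, $\|g_t\|\le G$ and $\langle U,g_t\rangle\ge\theta>0$ for all $t$, then $T\le(\|U\|G/\theta)^2$.*

*Proof.* Induction gives $\|w_{T+1}\|^2\le TG^2$. Hence $T\theta\le\langle U,w_{T+1}\rangle\le\|U\|G\sqrt T$. □

LaSO* uses $H(n)=w\cdot F(n)$, starting from $w=0$. On a mistake it adds $g=\frac1b\sum_{n\in B}F(n)-F(n^*)$ to $w$; a learning rate only rescales $w$. Lemma 1 with $U=u$ gives the theorem of Xu *et al.* [2007]:

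$$M(R,D)\le (R/\gamma)^2\qquad\text{if }\gamma>0. \tag{1}$$

## 3 Optimal Mistake Bounds

**Theorem 1.** *Fix $b>b'\ge1$, $\delta_1>0$ and $\delta_2\ge0$. As $R\to\infty$, uniformly over $D\in[R,\infty]$:*

*(a) If $b>b_0$, then $M(R,D)=(1-o(1))(R/\gamma)^2$.*

*(b) If $b=b_0$, then $M(R,D)=\Omega(R^2\min\{D,R^2\}/\ln R)$, and $M(R,D)=O(R^2D^2)$ when $D$ is finite.*

*(c) If $b<b_0$, then $\ln M(R,D)=\Theta(\min\{D,R^2\})$.*

*The implied constants depend only on $b,b',\delta_1,\delta_2$.*

Xu *et al.* [2007] observe that for $\delta_1=\delta_2$, their bound at width $2b'+1$ is larger by a factor $(2b'+1)^2$ than for very wide beams. Part (a) shows that every heuristic learner pays this factor asymptotically. For $D=R$, the three parts show that a polynomial mistake bound exists exactly when $b\ge b_0$. In the original setting $D=\infty$, part (c) gives $\exp(\Theta(R^2))$ mistakes.

## 4 Lower Bounds

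We build a finite set of feature vectors, a *trap*, in which each point has $b$ designated successors. Every total order ranks some point of the trap last. Making that point the target and its successors the competitors forces a mistake.

No single $u$ can make all of these steps admissible, since the heuristic $u$ would itself fail on one of them. The aim is to make each individual step admissible for all but an exponentially small fraction of a family of vectors $u$. The points of our trap encode the contents of a shift register with fading memory.

**Lemma 2 (Trap).** *For every integer $m\ge2$ there are a finite set $\Omega$, an injective map $x:\Omega\to\mathbb R^{bm}$, distinct successors $\omega^0,\dots,\omega^{b-1}\in\Omega\setminus\{\omega\}$ for each $\omega\in\Omega$, and a random unit vector $v$, with the following properties.*

*(i) For all $\omega$ and $j$, we have $\|x(\omega)\|\le\sigma m\sqrt{b'}$ and $\|x(\omega^j)-x(\omega)\|\le2\sigma\sqrt{mb'}$.*

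*(ii) For each $\omega$ and each $a>0$, with probability at least $1-\exp(-2ma^2/\sigma^2)$, the $b$ numbers*

$$v\cdot\big(x(\omega^j)-x(\omega)\big)+\gamma+a$$

*are all at least $-\delta_2$, and at most $b'$ of them are smaller than $\delta_1$.*

*Proof.* For $j\in\mathbb Z_b$, define $q_j\in\mathbb R^{\mathbb Z_b}$ by

$$q_j(c)=\begin{cases}p-1&\text{if }c-j\in\{0,\dots,b'-1\}\pmod b,\\ p&\text{otherwise.}\end{cases}$$

Since $0<b'<b$, these vectors are distinct. Each has coordinate sum zero and squared norm $b'(1-p)\le b'$.

Divide $\mathbb R^{bm}$ into $m$ blocks of size $b$, indexed by $\mathbb Z_m$. Let $y_{i,j}$ equal $\sigma\sqrt m\,q_j$ in block $i$ and zero elsewhere. Choose $c_i\in\mathbb Z_b$ independently and uniformly for $i\in\mathbb Z_m$. Let block $i$ of $v$ be $e_{c_i}/\sqrt m$, where $e_c$ is a standard basis vector. Then $\|v\|=1$ and $v\cdot y_{i,j}=\sigma q_j(c_i)$. This gives two facts.

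- For each $i$ and every outcome of $v$, the number $v\cdot y_{i,j}$ equals $(p-1)\sigma=-\delta_2-\gamma$ for exactly $b'$ values of $j$. It equals $p\sigma=\delta_1-\gamma$ for the others.
- For fixed $i$ and $j$, the random variable $v\cdot y_{i,j}$ has mean zero, lies in an interval of length $\sigma$, and depends only on $c_i$.

Let $\Omega=\mathbb Z_m\times\mathbb Z_b^m$. For $\omega=(i;j_1,\dots,j_m)$, put

$$x(\omega)=\sum_{\ell=1}^m\frac{\ell}{m}\,y_{i+\ell,\,j_\ell},\qquad \omega^j=(i+1;\,j_2,\dots,j_m,j).$$

The norms of the blocks of $x(\omega)$ determine $i$, and the blocks then determine the $j_\ell$. So $x$ is injective. The successors are distinct, and they differ from $\omega$ because $m\ge2$.

Passing from $\omega$ to $\omega^j$ lowers each of the $m$ old coefficients by $1/m$ and adds one new term. Therefore

$$x(\omega^j)-x(\omega)=y_{i+1,j}-\bar y(\omega),\qquad\text{where}\quad \bar y(\omega)=\frac1m\sum_{\ell=1}^m y_{i+\ell,\,j_\ell}. \tag{2}$$

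The terms of each sum occupy different blocks, and $\|y_{i,j}\|\le\sigma\sqrt{mb'}$. Hence $\|x(\omega)\|\le\sigma m\sqrt{b'}$ and $\|\bar y(\omega)\|\le\sigma\sqrt{b'}$, which proves (i).

By the second fact, $v\cdot\bar y(\omega)$ is an average of $m$ independent variables with mean zero and range of length $\sigma$. Hoeffding's inequality gives

$$\Pr[v\cdot\bar y(\omega)>a]\le\exp(-2ma^2/\sigma^2).$$

Outside this event, (2) shows that the $j$th number in (ii) is at least $v\cdot y_{i+1,j}+\gamma$. The first fact now proves (ii). □

If $\gamma<0$, we can take $a=-\gamma$, and property (ii) is then exactly admissibility. If $\gamma\ge0$, the missing amount $\gamma+a$ will be supplied by a fresh coordinate at each step, as in the usual adversary argument for the Perceptron bound. The trap will use only a small share of the available norm.

**Theorem 2.** *Let $N=\min\{D/(\sigma\sqrt{b'}),\;R^2/(4\sigma^2b')\}$ and let $T$ be a positive integer. In each of the following cases, every heuristic learner errs on all steps of some legal sequence of length $T$.*

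*(i) $\gamma<0$, $m=\lfloor N\rfloor\ge2$, and $T<\exp(2m\gamma^2/\sigma^2)$. Dimension $bm$ suffices.*

*(ii) $\gamma\ge0$, and for some $a>0$ and $0<\beta\le\frac12$, we have $m=\lfloor\beta^4N\rfloor\ge2$ and*

$$T<\exp(2ma^2/\sigma^2),\qquad T\le\frac{(1-\beta^2)^2R^2}{(\gamma+a)^2}.$$

*Dimension $bm+T$ suffices.*

*Proof.* (i) At step $t$, let $x(\omega_t)$ be the last point of $x(\Omega)$ in the learner's current order. Present a target with features $x(\omega_t)$ and $b$ competitors with features $x(\omega_t^j)$. All competitors precede the target, so the learner errs. The norm conditions follow from Lemma 2(i) and the choice of $m$.

The sequence $\omega_1,\dots,\omega_T$ has been defined without reference to $v$. By Lemma 2(ii) with $a=-\gamma$, the probability that some step is inadmissible for $v$ is at most $T\exp(-2m\gamma^2/\sigma^2)<1$. Some outcome of $v$ therefore makes the whole sequence legal.

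(ii) Work in $\mathbb R^{bm}\times\mathbb R^T$ and put $r=R\sqrt{1-\beta^2}$. At step $t$, consider the points

$$P_t(\omega,\epsilon)=\big(x(\omega)/\beta,\ \epsilon\, r\,e_t/2\big),\qquad \omega\in\Omega,\ \epsilon\in\{-1,1\}.$$

Let $P_t(\omega_t,\epsilon_t)$ be the last of them in the learner's order. Make it the target, with competitors $P_t(\omega_t^j,-\epsilon_t)$. The learner again errs.

By Lemma 2(i), each feature vector has norm at most

$$\sigma m\sqrt{b'}/\beta+r/2\le\beta^3D+D/2\le D.$$

Each difference from the target has squared norm at most

$$4\sigma^2mb'/\beta^2+r^2\le\beta^2R^2+r^2=R^2.$$

The union bound gives an outcome of $v$ for which the event in Lemma 2(ii) holds at all of $\omega_1,\dots,\omega_T$. Set

$$u=\Big(\beta v,\ -\frac{\gamma+a}{r}\sum_{t=1}^T\epsilon_te_t\Big).$$

Then $\|u\|^2=\beta^2+T(\gamma+a)^2/r^2\le1$. At step $t$, the gap of competitor $j$ under $u$ is $v\cdot(x(\omega_t^j)-x(\omega_t))+\gamma+a$. Every step is therefore admissible for $u$. □

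*Proof of the lower bounds in Theorem 1.* We have $N=\Theta(\min\{D,R^2\})$, and so $N=\Omega(R)$. The lower bound in (c) follows directly from Theorem 2(i).

For (a), fix $a$ and $\beta$. Since $m=\Omega(R)$, the second condition on $T$ in Theorem 2(ii) implies the first when $R$ is large. Thus

$$M(R,D)\ge\Big\lfloor\frac{(1-\beta^2)^2R^2}{(\gamma+a)^2}\Big\rfloor$$

for all large $R$. Letting $a$ and $\beta$ tend to zero gives the claim.

For (b), take $\beta=\frac12$ and $a^2=3\sigma^2\ln R/m$. The two conditions become $T<R^6$ and $T\le3R^2m/(16\sigma^2\ln R)$. Since $m=O(R^2)$, the second again implies the first for large $R$. □

The hard sequences have only $b+1$ candidates per step, all with distinct features. The proof uses nothing about the heuristic except that each finite set has a last element.

## 5 Upper Bounds for Heuristic Learners

Inequality (1) completes Theorem 1(a). For the other parts we first run LaSO* on induced features, chosen so that $e^{\lambda u\cdot F(n)}$ becomes a linear heuristic.

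**Proposition 1.** *Let $D<\infty$ and $\lambda>0$, and suppose that $\varphi(\lambda)=(1-p)e^{\lambda\delta_1}+pe^{-\lambda\delta_2}$ exceeds $1$. Then*

$$M(R,D)\le\frac{e^{4\lambda D}(\lambda/D+\lambda^2)R^2}{(\varphi(\lambda)-1)^2}.$$

*Proof.* Put $\alpha_\ell=(\lambda D)^\ell/\ell!$ and define

$$\Phi(x)=\bigoplus_{\ell\ge0}\sqrt{\alpha_\ell}\,(x/D)^{\otimes\ell},\qquad U=\bigoplus_{\ell\ge0}\sqrt{\alpha_\ell}\,u^{\otimes\ell}.$$

Then $\langle U,\Phi(x)\rangle=e^{\lambda u\cdot x}$ and $\|U\|^2\le e^{\lambda D}$. Run LaSO* with features $\Phi(F(n))$. Each update vector

$$g=\frac1b\sum_{n\in B}\Phi(F(n))-\Phi(F(n^*))$$

has nonpositive inner product with the current weights. Admissibility gives

$$\langle U,g\rangle\ge e^{\lambda u\cdot F(n^*)}(\varphi(\lambda)-1)\ge e^{-\lambda D}(\varphi(\lambda)-1).$$

For $z,z'$ in the unit ball, telescoping gives $\|z^{\otimes\ell}-z'^{\otimes\ell}\|\le\ell\|z-z'\|$. Consequently

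$$\|g\|^2\le\frac{R^2}{D^2}\sum_\ell \ell^2\alpha_\ell=e^{\lambda D}(\lambda/D+\lambda^2)R^2.$$

Apply Lemma 1. □

If $\gamma=0$, then $\varphi(0)=1$, $\varphi'(0)=0$, and $\varphi''\ge(1-p)\delta_1^2$ on $[0,\infty)$. Taking $\lambda=1/D$ gives $\varphi(\lambda)-1\ge(1-p)\delta_1^2/(2D^2)$. Hence $M(R,D)=O(R^2D^2)$, which completes part (b).

If $\gamma<0$, choose $\lambda$ with $(1-p)e^{\lambda\delta_1}=2$. Since $R\le D$, this gives $\ln M(R,D)=O(D)$.

It remains to show that $\ln M(R,D)=O(R^2)$. This follows from a standard branching argument, for which we claim no novelty. Keep a first-in, first-out queue of weight vectors, initially containing only $0$, and use the front vector $w$ as a linear heuristic. On a mistake, remove $w$ and append its $b$ children $w+F(n)-F(n^*)$, for $n\in B$.

Call a vector *good* if every increment on its path from $0$ has inner product at least $\delta_1$ with $u$. Since $b>b'$, every removed good vector has a good child, so the queue always contains a good vector. By Lemma 1, good vectors have depth at most $K=\lfloor R^2/\delta_1^2\rfloor$. The front vector has the least depth in the queue, so every removed vector also has depth at most $K$. There are therefore at most $b^{K+1}$ mistakes. This completes the proof of Theorem 1.

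## 6 Pruning by Comparisons

We now change the pruning rule. The learner still commits to a single function before each step, but it is a function $P$ of feature *differences*. Within a small group, each node is compared with the others, and the node with the worst total is discarded.

Let $\delta=\max\{\delta_1,\delta_2\}$ and $h=b'+2$. Let $k$ be the least odd integer satisfying

$$\Big(1+\frac{\delta_1}{6\delta}\Big)^k\ge2h. \tag{3}$$

Thus $k=O((\delta/\delta_1)\ln h)$. Define

$$\Psi(z)=\Big(1,\frac{z}{5\delta}\Big)^{\otimes k},\qquad \Psi_G(n)=\sum_{n'\in G}\Psi\big(F(n)-F(n')\big)$$

for a group $G$ of nodes. The learner maintains a vector $W$, initially zero, which represents $P(z)=\langle W,\Psi(z)\rangle$. Figure 1 describes one step.

> **ComparePrune**$(C,W,b)$
>
> 1. While $|C|>b$, let $G$ be the first $h$ remaining nodes in the input order, and delete from $C$ a node $n\in G$ that maximizes $\langle W,\Psi_G(n)\rangle$.
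> 2. Output $C$ as the beam and receive the target $n^*$.
> 3. If $n^*$ was deleted, let $G$ be the group in which this happened. Add $g=\frac1h\sum_{n\in G}\Psi_G(n)-\Psi_G(n^*)$ to $W$.

*Figure 1: The comparison-based learner.*

**Theorem 3.** *For every $b>b'$ and every legal sequence, even with $D=\infty$, ComparePrune makes at most*

$$64h^2\big(16+3R^2/\delta^2\big)^k$$

*mistakes. After $T$ mistakes, a step takes $O(|C|\,h^4(T+1)(d+k))$ arithmetic operations.*

*Proof.* The groups exist because $|C|>b$ implies $|C|\ge h$. At an update, the target has the largest score in $G$, so $\langle W,g\rangle\le0$. Any two candidates are within distance $2R$ of each other, so

$$\|g\|\le2h\Big(1+\frac{4R^2}{25\delta^2}\Big)^{k/2}.$$

Put $U=(1,u)^{\otimes k}+(0,4u)^{\otimes k}$, which has norm at most $2\cdot4^k$. The mistake bound follows from Lemma 1 once we show that $\langle U,g\rangle\ge\frac12$.

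For $n\in G$, let $z_n=u\cdot(F(n)-F(n^*))/(5\delta)$, and let $\Delta=\max_{n\in G}z_n$. Then $z_{n^*}=0$ and every $z_n\ge-\frac15$. The group contains $b'+1$ competitors, so $\Delta\ge\delta_1/(5\delta)$. We have

$$\big\langle U,\Psi(F(n)-F(n'))\big\rangle=(1+z_n-z_{n'})^k+\big(4(z_n-z_{n'})\big)^k.$$

Since $k$ is odd, the last term sums to zero over all ordered pairs. Hence $\langle U,g\rangle=\sum_{n'\in G}A_{n'}+S$, where

$$A_{n'}=\frac1h\sum_{n\in G}(1-z_{n'}+z_n)^k-(1-z_{n'})^k,\qquad S=\sum_{n\in G}(4z_n)^k.$$

By (3), $2h\le(7/6)^k$, and in particular $k\ge3$. The negative terms of $S$ therefore sum to at least

$$-h(4/5)^k\ge-\tfrac12(14/15)^k\ge-\tfrac12.$$

*Case 1: $\Delta\le\frac45$.* Fix $n'$ and put $y=1-z_{n'}\in[\frac15,\frac65]$. Every $y+z_n$ is nonnegative, and the largest is

$$y+\Delta\ge y\Big(1+\frac{\delta_1}{6\delta}\Big).$$

By (3), $A_{n'}\ge2y^k-y^k=y^k>0$. For $n'=n^*$ we have $y=1$, so $\sum_{n'}A_{n'}\ge1$. Together with $S\ge-\frac12$, this gives $\langle U,g\rangle\ge\frac12$.

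*Case 2: $\Delta>\frac45$.* For all $n,n'\in G$, including $n=n^*$,

$$|1-z_{n'}+z_n|\le\Delta+\tfrac65\le\tfrac52\Delta.$$

Hence $\sum_{n'}A_{n'}\ge-2h(5\Delta/2)^k\ge-(3\Delta)^k$. Also $S\ge(4\Delta)^k-\frac12$. Thus

$$\langle U,g\rangle\ge(4^k-3^k)(4/5)^k-\tfrac12\ge\tfrac12 .$$

For the running time, store $W$ as a linear combination of at most $h^2T$ vectors $\Psi(z)$, and use

$$\langle\Psi(z),\Psi(z')\rangle=\Big(1+\frac{z\cdot z'}{25\delta^2}\Big)^k.$$

Each deletion requires $h^2$ evaluations of $P$, and there are fewer than $|C|$ deletions. □

For a concrete comparison, take $b=2$, $b'=1$, $\delta_1=1$ and any fixed $\delta_2>1$, with $D=\infty$. Every heuristic learner can be forced to make $\exp(\Omega(R^2))$ mistakes on steps with just three candidates. ComparePrune makes $R^{O(1)}$ mistakes on every legal sequence, at the same width.

## 7 Summary and Future Work

For deterministic online learning with a fixed width and margin, richer heuristics cannot improve the dimension-free LaSO* bound asymptotically. They also cannot avoid exponentially many mistakes below its width threshold. Pruning by comparisons achieves a polynomial bound at every width $b>b'$.

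These results have several limits. The lower bounds count mistakes with respect to the demonstrated target, in the worst case over abstract feature spaces, and they do not predict behavior on a particular planning benchmark. They also do not cover a randomized learner facing a sequence fixed in advance. The exponent in Theorem 3 grows with $b'$ and $\delta_2/\delta_1$, and we do not know whether it must.

Two further questions remain. At $b=b_0$ and $D=R$, our bounds leave a gap between $R^3/\ln R$ and $R^4$. It would also be useful to know whether several heuristics, each filling part of the beam, can escape the threshold. Our trap does not settle this, because different orders need not rank the same point last.
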